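\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{proposition}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ff}{\mathbf{f}}

\begin{document}

\title[White noise in multi-component separation]{White noise in multi-component $l_1$ separation and inpainting: error bounds and nearly matching examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Geometric separation, inpainting, $l_1$ minimization, joint concentration, cluster coherence, white noise, lower bounds.}

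\begin{abstract}
We study how much Gaussian white noise is amplified when an image is separated into components and inpainted by the two $l_1$ algorithms of Do, the unconstrained one being taken with an $l_1$ data term. For a bounded number of Parseval frames of bounded redundancy in $\R^d$, the known estimates allow an $L_2$ error of order $\sqrt d$ times the norm of the noise. For exactly sparse components we prove that, with high probability, this factor is $O(\kappa\sqrt d+\log d)$ if the joint concentration $\kappa$ is at most $1/4$. It is $O(\sqrt s\log d)$ if the cluster coherence is at most $1/4$, where $s\ge1$ is the total size of the clusters. For the unconstrained algorithm, both hypotheses also involve the penalty parameter. Two explicit pairs of orthonormal bases attain the order $\kappa\sqrt d$ for $\kappa\ge C\sqrt{\log d/d}$ and the order $\sqrt s$ for $C\log d\le s\le cd$. Finally, in the continuum model of points, lines and texture, we show that no penalty parameter makes the $L_1$ data term denoise. At fine scales, with high probability, the error is at least a fixed fraction of the norm of the noise or of the point component, whichever is smaller.
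\end{abstract}

\maketitle

\section{Introduction}

A measured image usually consists of several layers, such as points, curves and texture. Some of its pixels may be lost, and the remaining ones are noisy. A standard way to recover the layers is to assign a frame to each of them and to minimize the sum of the $l_1$ norms of the analysis coefficients. Donoho and Kutyniok \cite{DK} explained the success of this method for two components by means of the joint concentration $\kappa$ and its computable upper bound, the cluster coherence $\mu$. Their analysis was carried over to inpainting in \cite{KKZ} and to the simultaneous problem in \cite{DLK}. Do \cite{Do} treated any number of components, and proposed a constrained and an unconstrained algorithm for noisy data. Neither algorithm uses the noise level.

In this theory, a noise term $\eta$ is measured by the $l_1$ norm $\varepsilon$ of its frame coefficients. If $\delta$ is the $l_1$ norm of the coefficients of the signal outside their clusters, the known error bounds have the form $(2\delta+C\varepsilon)/(1-2\kappa)$; see \cite{DK} and \cite[Section 2.2]{KKZ}. The stronger estimate
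\begin{equation}\label{eq:Do}
\sum_m\|f_m^\star-f_m\|_2\le\frac{2\delta+2\kappa\varepsilon}{1-2\kappa}\le\frac{2\delta+2\mu\varepsilon}{1-2\mu}
\end{equation}
is stated in \cite[(24)]{Do}, but it does not hold for arbitrary noise (Remark \ref{rem:worst}). For white noise of variance $\sigma^2$ on $d$ pixels and orthonormal bases, we have $\|\eta\|_2\approx\sigma\sqrt d$ and $\varepsilon\approx\sigma d$. Thus, for fixed $\kappa$ and $\mu$, all these bounds allow the noise to be amplified by a factor of order $\sqrt d$.

In compressed sensing, the stability of noise-blind $l_1$ minimization is derived from the quotient property \cite{Wo,Fo}. Brugiapaglia and Adcock \cite[Theorem 1.4]{BA} give a general form of this argument. For a union of a few orthonormal bases with the restricted isometry property of order $2k$, it yields a factor of order $\sqrt{d/k}$, which is $d^{1/4}$ for spikes and sines. Much more precise results exist for minimum $l_1$ norm interpolation with random designs, see \cite{WDY,KP} and the counterexample in \cite{BS}. None of these results applies to fixed frames for which only $\kappa$ or $\mu$ is known to be small.

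In this paper we determine, up to a logarithm, how far \eqref{eq:Do} can be improved for white noise. The table shows the order of the error of the constrained algorithm divided by $\|\eta\|_2$. It assumes a bounded number of Parseval frames of bounded redundancy in $\R^d$, $\delta=0$, and clusters of total size $s\ge1$. The entries for white noise hold with high probability.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
noise & hypothesis & upper bound & example\\\hline
arbitrary & $\kappa\le1/4$ & $\sqrt d$ \ (known) & $\sqrt d$, even for $\kappa=\mu=0$\\
white & $\kappa\le1/4$ & $\kappa\sqrt d+\log d$ & $\kappa\sqrt d$, for $\kappa\ge C\sqrt{\log d/d}$\\
white & $\mu\le1/4$ & $\sqrt s\,\log d$ & $\sqrt s$, for $C\log d\le s\le cd$
\end{tabular}
\end{center}

The two hypotheses give the same guarantee without noise, but they behave differently with it. Under the first, the term $\kappa\varepsilon$ in \eqref{eq:Do} has the right order, already for $s=2$. Under the second, it can be replaced by $\sigma\sqrt{ds}\log d$. The example in the last row may be the most surprising one. Its signal is recovered exactly without noise, and its noise is amplified at most logarithmically without the signal, yet together they produce the factor $\sqrt s$. For orthonormal bases with mutual coherence at most $1/(4s)$ and no missing data this cannot happen, and the factor is $O(\log d)$ (Corollary \ref{cor:mutual}).

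We also examine the denoising result \cite[Theorem 5.5]{Do} for points, lines and texture. It uses an $L_1$ data term with parameter $2^{2j}$, and its statement contains no noise. We show that with white noise no value of the parameter brings the error below a fixed fraction of the smaller of the norms of the noise and of the point component.

The upper bounds combine the symmetry behind Anderson's inequality \cite{An} with Gaussian concentration and a net argument, which are classical tools \cite{Le}. Methods from the local theory of Banach spaces are applied to interpolation with random designs in \cite{KP}. It is also known from \cite{CE} that an $L_1$ data term removes small features regardless of their contrast, and Lemma \ref{lem:small} is an instance of this effect.

\subsection{Outline}
Section \ref{sec:form} fixes the setting. The upper bounds are Theorems \ref{th:kappa} and \ref{th:mu} in Section \ref{sec:upper}. The examples of Theorem \ref{th:lower} are constructed in Section \ref{sec:lower}. Section \ref{sec:image} contains the lower bound for the image model, Theorem \ref{th:image}. Section \ref{sec:end} summarizes the results and lists what remains open.

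\section{Mathematical formulation}\label{sec:form}

\subsection{Notation and definitions}
Until Section \ref{sec:image}, we work in $\R^d$ with $d\ge2$, and $C,c>0$ denote absolute constants. Let $\Phi_m=\{\phi_{mi}\}_{i\in I_m}$, $1\le m\le N$, be finite Parseval frames, where $N\ge2$. We write $I$ for the disjoint union of the $I_m$ and put $n=|I|$, so that $n\ge2d$. Let $P_K$ be the orthogonal projection onto the known subspace and $P_M=\mathrm{Id}-P_K$. For $x=(x_1,\dots,x_N)\in(\R^d)^N$ and $r\in\R^d$ we set
\[
Ux=(\Phi_m^*x_m)_m\in\R^I,\qquad Ax=P_K(x_1+\dots+x_N),\qquad Br=(\Phi_m^*r)_m\in\R^I .
\]
Then $U$ is an isometry and $\|A\|,\|B\|\le\sqrt N$. The symmetric matrix $\Gamma=U(\mathrm{Id}-A^*A)U^*$ has the entries $\langle P_M\phi_{mi},\phi_{mk}\rangle$ within one frame and $-\langle P_K\phi_{mi},\phi_{m'k}\rangle$ between two frames. It satisfies
\begin{equation}\label{eq:Gamma}
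Ux=\Gamma Ux+BAx,\qquad\|\Gamma\|\le N .
\end{equation}

We use Gaussian concentration in the following form \cite{Le}. If $X$ is a centered Gaussian vector in a separable Hilbert space whose covariance operator has norm at most $v^2$, and $F$ is $L$-Lipschitz, then each of the events $\pm(F(X)-\EE F(X))>tLv$, $t>0$, has probability at most $e^{-t^2/2}$.

\subsection{Recovery from noisy data via $l_1$ minimization}
The components $\ff=(f_1,\dots,f_N)$ are observed through
\[
y=A\ff+P_K\eta,\qquad\eta=\sigma g,
\]
where $\sigma>0$ and $g$ is a standard Gaussian vector in $\R^d$. For $0<\lambda\le\infty$, let
\begin{equation}\label{eq:alg}
\ff^\star\in\operatorname*{arg\,min}_x\ \|Ux\|_1+\lambda\|Ax-y\|_1,\qquad\err=\sum_{m=1}^N\|f_m^\star-f_m\|_2 .
\end{equation}
We use the convention $\infty\cdot0=0$. For $\lambda=\infty$ this is the constrained algorithm \cite[(23)]{Do}. For $\lambda<\infty$ it is the unconstrained algorithm with the data term of \cite[Corollary 4.2]{Do}.

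\begin{definition}
Let $\Lambda\subseteq I$ be the union of clusters $\Lambda_m\subseteq I_m$. Put $s=|\Lambda|$ and $\delta=\|\one_{\Lambda^c}U\ff\|_1$. The \emph{joint concentration} and the \emph{cluster coherence} of problem \eqref{eq:alg} are
\[
\kappa=\sup_{x\ne0}\frac{\|\one_\Lambda Ux\|_1}{\|Ux\|_1+\lambda\|Ax\|_1},\qquad
\mu=\max\Big\{\max_{k\in I}\sum_{i\in\Lambda}|\Gamma_{ik}|,\ \sup_{r\ne0}\frac{\|\one_\Lambda Br\|_1}{\lambda\|r\|_1}\Big\}.
\]
\end{definition}

By \eqref{eq:Gamma} we have $\kappa\le\mu$. The second term in $\mu$ corresponds to condition (35) of \cite{Do}. For $\lambda=\infty$ it vanishes, and $\kappa$ and $\mu$ are at most the quantities $\kappa_N$ and $\mu_{c,N}$ of \cite{Do}, formed with the canonical duals. Here the absolute values are taken inside the sum over the cluster, as in \cite{DK} and in the proofs of \cite{Do}. Definition 3.5 of \cite{Do} places them outside. This gives a smaller number, so our examples apply to that definition as well.

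\section{Theoretical guarantees under white noise}\label{sec:upper}

\subsection{Distribution of the error over the coefficients}
We first show that a sparse correction cannot lower the cost of white noise by much, even if it is chosen after the noise is seen. Let $\|w\|_0$ denote the number of nonzero entries of $w$.

\begin{lemma}\label{lem:semi}
Let $V$ be a seminorm on $\R^d\times\R^{d'}$ with $V(x,0)\le L\|x\|_2$ for some $L>0$, and let $q\ge\max\{d,d'\}$. With probability at least $1-q^{-3}$,
\[
V(g,w)\ge V(g,0)-12L\sqrt{\|w\|_0\log q}\qquad\text{for all }w\in\R^{d'} .
\]
\end{lemma}

\begin{proof}
For fixed $w$, the function $V(\cdot,w)$ is $L$-Lipschitz. Since $V$ is even and $g$ is symmetric,
\begin{equation}\label{eq:anderson}
\EE V(g,w)=\tfrac12\EE\big(V(g,w)+V(g,-w)\big)\ge\EE V(g,0).
\end{equation}
For a set $S$ of $k\ge1$ coordinates, let $\mathcal B_S=\{w\in\R^S: V(0,w)\le2Lq^3\}$. By the volume bound in the quotient of $\R^S$ by the kernel of $V(0,\cdot)$, this set has an $L$-net for $V(0,\cdot)$ with at most $(1+4q^3)^k\le q^{6k}$ points. There are at most $q^k$ such sets $S$.

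Put $t_k=\sqrt{24k\log q}$. We require that $\|g\|_2\le q^3$, that $V(g,0)\le\EE V(g,0)+Lt_1$, and that $V(g,w)\ge\EE V(g,0)-Lt_{|S|}$ for every $S$ and every point $w$ of its net. By Markov's inequality, concentration and \eqref{eq:anderson}, this fails with probability at most
\[
q^{-5}+q^{-12}+\sum_{k\ge1}q^{7k}q^{-12k}\le q^{-3}.
\]
Otherwise, every $w\in\mathcal B_S$ satisfies $V(g,w)\ge V(g,0)-L(2t_k+1)$ with $k=|S|$, and $2t_k+1\le12\sqrt{k\log q}$. For $w\in\R^S\setminus\mathcal B_S$ we have $V(g,w)\ge V(0,w)-V(g,0)\ge V(g,0)$, because $V(g,0)\le Lq^3$.
\end{proof}

The next lemma is a standard truncation argument.

\begin{lemma}\label{lem:split}
Let $E,\theta\ge0$, and suppose that $\alpha\in\R^{d'}$ satisfies $\|\one_S\alpha\|_1\le E+\theta\sqrt{|S|}$ for all $S$. Then $\alpha=\alpha'+\alpha''$ with $\|\alpha'\|_1\le E$ and $\|\alpha''\|_2\le\theta\sqrt{1+\log d'}$.
\end{lemma}

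\begin{proof}
We may assume that $\|\alpha\|_1>E$ and $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Choose $\tau>0$ with $\sum_i(|\alpha_i|-\tau)_+=E$, and put $\alpha_i''=\sgn(\alpha_i)\min\{|\alpha_i|,\tau\}$. Then $\|\alpha-\alpha''\|_1=E$. Let $k_0$ be the number of entries with $|\alpha_i|>\tau$. For $k\ge\max\{k_0,1\}$,
\[
k|\alpha_k''|\le\sum_{i\le k}|\alpha_i|-E\le\theta\sqrt k .
\]
For $k<k_0$ we have $|\alpha''_k|=|\alpha''_{k_0}|$. Hence $|\alpha_k''|\le\theta/\sqrt k$ for all $k$, and we sum the squares.
\end{proof}

For a solution of \eqref{eq:alg}, we write
\[
z=\ff^\star-\ff,\qquad r=Az-P_K\eta,\qquad E=2\delta+2\|\one_\Lambda Uz\|_1 .
\]
We also put
\[
\varepsilon=\max_m\|\Phi_m^*P_K\eta\|_1,\qquad\rho=\sigma\sqrt n\,\log n .
\]

\begin{proposition}\label{pr:main}
Fix the frames, $P_K$, $\sigma$ and $\lambda$. There is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which $\|\eta\|_2\le\sigma(\sqrt d+\sqrt{8\log n})\le C\rho$ and the following hold for all $\ff$, all $\Lambda$ and all solutions of \eqref{eq:alg}.
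\begin{enumerate}[label=(\roman*)]
\item $\|Uz\|_1+\lambda\|r\|_1\le\varepsilon+E$.
\item There are decompositions $Uz=a+b$ and $r=r'+r''$ with
\[
\|a\|_1+\lambda\|r'\|_1\le E,\qquad\|b\|_2+\|r''\|_2\le C\rho .
\]
\item $\err\le E+C\sqrt N\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let first $\lambda<\infty$. For $v\in\R^d$ and $w\in\R^I\times\R^d$, define
\[
V(v,w)=\min_x\big\|\big(Ux,\lambda(Ax-P_Kv)\big)-w\big\|_1 .
\]
This is the distance from a linear function of $(v,w)$ to a subspace, and hence a seminorm. The choices $x=(P_Kv,0,\dots,0)$ and $x=0$ give $V(\eta,0)\le\varepsilon$ and $V(v,0)\le L\|v\|_2$ with $L=\min\{1,\lambda\}\sqrt n$. Let $\mathcal E$ be the event of Lemma \ref{lem:semi} with $q=2n$, intersected with the stated bound on $\|\eta\|_2$. Its complement has probability at most $(2n)^{-3}+n^{-4}\le n^{-3}$.

Put $\alpha=(Uz,\lambda r)$. Testing \eqref{eq:alg} with $\ff+x$, where $x$ attains $V(\eta,0)$, shows that its minimum is at most $\|U\ff\|_1+V(\eta,0)$. By the triangle inequality on $\Lambda$ and on $\Lambda^c$, its value at $\ff+z$ is at least $\|U\ff\|_1+\|\alpha\|_1-E$. Therefore
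\begin{equation}\label{eq:near}
\|\alpha\|_1\le V(\eta,0)+E,
\end{equation}
which proves (i).

For any set $S$ of coordinates, the choice $x=z$ gives
\[
V(\eta,\one_S\alpha)\le\|\alpha\|_1-\|\one_S\alpha\|_1\le V(\eta,0)+E-\|\one_S\alpha\|_1 .
\]
By Lemma \ref{lem:semi} and homogeneity,
\[
\|\one_S\alpha\|_1\le E+12\sigma L\sqrt{|S|\log(2n)}.
\]
Lemma \ref{lem:split} now yields $\alpha=(a,\lambda r')+(b,\lambda r'')$, where the first term has $l_1$ norm at most $E$ and the second has $l_2$ norm at most $C\min\{1,\lambda\}\rho$. This proves (ii). Since the frames are Parseval,
\[
\err=\sum_m\|\Phi_m^*z_m\|_2\le\|a\|_1+\sqrt N\|b\|_2,
\]
and (iii) follows.

For $\lambda=\infty$ we have $r=0$. The same proof applies with $r'=r''=0$, $\alpha=Uz$ and the seminorm $V(v,w)=\min\{\|Ux-w\|_1:Ax=P_Kv\}$.
\end{proof}

\subsection{Joint concentration analysis}
It remains to estimate $E$. The first result shows that for white noise the first inequality in \eqref{eq:Do} holds with a larger constant and an additional term of order $\sqrt N\rho$.

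\begin{Th}\label{th:kappa}
On the event $\mathcal E$, for all $\ff$ and all $\Lambda$ with $\kappa<\frac12$, every solution of \eqref{eq:alg} satisfies
\[
\err\le\frac{2\delta+8\kappa\varepsilon}{1-2\kappa}+C\sigma\sqrt{Nn}\,\log n .
\]
\end{Th}

\begin{proof}
Let $x^0=(P_K\eta,0,\dots,0)$ and $x^1=(P_K\eta,-P_K\eta,0,\dots,0)$. Since $Ax^1=0$,
\[
\|\one_\Lambda Ux^0\|_1\le\|\one_\Lambda Ux^1\|_1\le2\kappa\varepsilon .
\]
Since $A(z-x^0)=r$, Proposition \ref{pr:main} (i) gives
\[
\|\one_\Lambda U(z-x^0)\|_1\le\kappa\big(\|Uz\|_1+\varepsilon+\lambda\|r\|_1\big)\le\kappa(2\varepsilon+E).
\]
Thus $E\le2\delta+8\kappa\varepsilon+2\kappa E$, and we apply Proposition \ref{pr:main} (iii).
\end{proof}

In particular, we may take $\ff=0$ and $\Lambda=\emptyset$. For arbitrary Parseval frames and any missing subspace, \eqref{eq:alg} therefore splits pure white noise into components of total norm at most $C\sqrt N\rho$.

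\subsection{Cluster coherence analysis}
Cluster coherence controls $\one_\Lambda\Gamma$ on all coefficient vectors. It can therefore be applied to the piece $a$ of Proposition \ref{pr:main} alone, and this removes $\varepsilon$ from the bound.

\begin{Th}\label{th:mu}
On the event $\mathcal E$, for all $\ff$ and all $\Lambda$ with $\mu<\frac12$, every solution of \eqref{eq:alg} satisfies
\[
\err\le\frac{2\delta+CN\sigma\sqrt{n(s+1)}\,\log n}{1-2\mu}.
\]
\end{Th}

\begin{proof}
By \eqref{eq:Gamma}, we have $Uz=(\Gamma a+Br')+(\Gamma b+Br''+BP_K\eta)$. On $\Lambda$, the first bracket has $l_1$ norm at most $\mu(\|a\|_1+\lambda\|r'\|_1)\le\mu E$. The second bracket has $l_2$ norm at most $CN\rho$. Hence $\|\one_\Lambda Uz\|_1\le\mu E+CN\sqrt s\rho$, so that
\begin{equation}\label{eq:E}
E\le\frac{2\delta+CN\sqrt s\,\rho}{1-2\mu}.
\end{equation}
The claim follows from Proposition \ref{pr:main} (iii).
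\end{proof}

\begin{Cor}\label{cor:mutual}
Let $\lambda=\infty$ and $\nu=\max_{i,k}|\Gamma_{ik}|$. Under the assumptions of Theorem \ref{th:mu},
\[
\err\le\frac{CN^{3/2}}{1-2\mu}\Big(\sqrt\nu\,\delta+(1+\sqrt{\nu s})\,\sigma\sqrt n\,\log n\Big).
\]
\end{Cor}

\begin{proof}
We have $\|Uz\|_2^2=\|P_K\eta\|_2^2+\langle\Gamma Uz,Uz\rangle$ and
\[
\langle\Gamma Uz,Uz\rangle=\langle\Gamma a,a\rangle+2\langle\Gamma Uz,b\rangle-\langle\Gamma b,b\rangle\le\nu E^2+2N\|Uz\|_2\|b\|_2+N\|b\|_2^2 .
\]
Hence $\|Uz\|_2\le\sqrt\nu E+CN\rho$. Now use $\err\le\sqrt N\|Uz\|_2$ and \eqref{eq:E}.
\end{proof}

For two orthonormal bases and $P_K=\mathrm{Id}$, the number $\nu$ is the mutual coherence, and $\mu\le\nu s$. In the classical range $s\le1/(4\nu)$, basis pursuit therefore recovers all $s$-sparse signals from data with white noise up to an error $C\sigma\sqrt d\log d$, with high probability.

\section{Examples with large error}\label{sec:lower}

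In this section $N=2$, $P_K=\mathrm{Id}$, and $\Phi_1=\{e_k\}$ is the standard basis.

\begin{Th}\label{th:lower}
Let $d\ge C$ and $\sigma>0$. In each of the following cases, there are an orthonormal basis $\Phi_2$, clusters $\Lambda$ and components $\ff$ with $\delta=0$ that have the stated properties. The error bounds hold with probability at least $1-d^{-2}$, simultaneously for all $\lambda\in(0,\infty]$ and all solutions of \eqref{eq:alg}.
\begin{enumerate}[label=(\roman*)]
\item Given $C\sqrt{\log d/d}\le\kappa_0<\frac12$, we have $|\Lambda|=2$, $\kappa\le\kappa_0$ for $\lambda\ge2/\kappa_0$, and
\[
\err\ge c\,\kappa_0\,\sigma d .
\]
\item Given $0<\mu_0<\frac12$ and an integer $s$ with $C\log d\le s\le c\mu_0^4d$, we have $|\Lambda|=s$, $\mu\le\mu_0$ for $\lambda\ge1/\mu_0$, and
\[
\err\ge c\,\sigma\sqrt{ds}.
\]
\end{enumerate}
\end{Th}

Here $n=2d$, and $\varepsilon\le C\sigma d$ on $\mathcal E$. So part (i) matches Theorem \ref{th:kappa} up to a constant when $C\log d/\sqrt d\le\kappa_0\le1/4$. Part (ii) matches Theorem \ref{th:mu} up to a factor $C\log d$ when $\mu_0\le1/4$.

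By scaling we take $\sigma=1$. If $\lambda<1$, then $f_1^\star=0$, and in both examples $\|f_1\|_2$ exceeds the claimed bound. If $\lambda\ge1$, minimizing over the first component shows that $f_2^\star$ minimizes
\[
J(x)=\|y-x\|_1+\|\Phi_2^*x\|_1,\qquad x\in\R^d .
\]
It thus suffices to show that all minimizers of $J$ are far from $f_2$.

\subsection{A direction that the noise makes cheap}
Split the coordinates into two sets $X$ and $Y$ with $\ell=|Y|\ge d/3$, and put $h=\one_Y/\sqrt\ell$. Given an orthonormal basis $\{p\}\cup\Psi$ of $\R^X$, let
\begin{equation}\label{eq:basis}
\Phi_2=\Psi\cup\{h\}\cup\{e_k+(p-h)/\sqrt\ell:k\in Y\}.
\end{equation}
This is an orthonormal basis, being the image of $\Psi\cup\{p\}\cup\{e_k\}_{k\in Y}$ under the reflection that exchanges $p$ and $h$. The vector $p$ is expensive in it, since $\|\Phi_2^*p\|_1=\sqrt\ell$. However, the noise on $Y$ can be shared between the two bases in many ways at the same cost, and an unbalanced sharing produces a large multiple of $p$. The next lemma makes this precise in terms of the functional
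\[
J_0(x)=\|y_X-x\|_1+\sum_{\psi\in\Psi}|\langle x,\psi\rangle|,\qquad x\in\R^X,
\]
in which the coefficient of $p$ is not penalized.

\begin{lemma}\label{lem:free}
Let $d\ge C$ and $f_1,f_2\in\R^X$. With probability at least $1-2d^{-3}$, every minimizer $x^\star$ of $J$ satisfies
\[
J_0(x_X^\star)\le J_0(x)+13\sqrt{d\log d}\qquad\text{for all }x\in\R^X\text{ with }|\langle x,p\rangle|\le\sqrt\ell/3 .
\]
\end{lemma}

\begin{proof}
For $x\in\R^d$, put $t=\langle x,p\rangle$ and $t'=\langle x,h\rangle$. Then
\begin{equation}\label{eq:J}
J(x)=J_0(x_X)+\|g_Y-x_Y\|_1+\|x_Y+(t-t')h\|_1+|t'| .
\end{equation}
The two middle terms add up to at least $\|g_Y+(t-t')h\|_1$. Apply Lemma \ref{lem:semi} to $V(g,w)=\|g_Y+wh\|_1$, $w\in\R$, with $L=\sqrt d$ and $q=d$. With probability at least $1-d^{-3}$ we obtain
\[
J(x^\star)\ge J_0(x_X^\star)+\|g_Y\|_1-12\sqrt{d\log d}.
\]

The $l_1$ norms of the positive and negative parts $g_Y^\pm$ have mean $\ell/\sqrt{2\pi}$. By concentration, both exceed $\ell/3$ with probability at least $1-2e^{-c\ell}\ge1-d^{-3}$. Let $x_X$ be given with $|t|\le\sqrt\ell/3$. We can then take for $x_Y$ a multiple of $g_Y^+$ or of $-g_Y^-$, with a factor in $[0,1]$, such that $t'=t$. For this choice, \eqref{eq:J} equals $J_0(x_X)+\|g_Y\|_1+|t|$. Comparing with $J(x^\star)$ proves the lemma.
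\end{proof}

Both examples use a pair of nearly parallel atoms. Let $X$ contain the coordinate $1$ and a set $Z\not\ni1$. For an angle $0<\theta<\pi/2$, we put
\[
e=e_1,\qquad v=\one_Z/\sqrt{|Z|},\qquad e'=e\cos\theta+v\sin\theta,\qquad v'=v\cos\theta-e\sin\theta .
\]
Let $\Xi$ be any orthonormal basis of $\R^Z\cap v^\perp$.

\subsection{Proof of Theorem \ref{th:lower} (i)}
Take $X=\{1\}\cup Z$ with $|Z|,|Y|\ge d/3$, and let $\sin\theta=4/(\kappa_0\sqrt d)$. Define $\Phi_2$ by \eqref{eq:basis} with $p=v'$ and $\Psi=\{e'\}\cup\Xi$. Let $f_1=de$ and $f_2=-de'$. The clusters consist of the two atoms $e\in\Phi_1$ and $e'\in\Phi_2$.

We first estimate $\kappa$. We have $e=(v\cos\theta-p)/\sin\theta$ and $e'=(v-p\cos\theta)/\sin\theta$. Moreover, $\|v\|_\infty$ and $\|\Phi_2^*p\|_\infty$ are at most $\sqrt{3/d}$. Thus, for $x\in\R^d$,
\[
|\langle x,e\rangle|+|\langle x,e'\rangle|\le\frac{2(|\langle x,v\rangle|+|\langle x,p\rangle|)}{\sin\theta}\le\kappa_0\big(\|x\|_1+\|\Phi_2^*x\|_1\big).
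\]
Applying this to $x_2$ and writing $x_1=(x_1+x_2)-x_2$, we get
\[
|\langle x_1,e\rangle|+|\langle x_2,e'\rangle|\le\kappa_0\big(\|x_1\|_1+\|\Phi_2^*x_2\|_1\big)+2\|x_1+x_2\|_1 .
\]
Hence $\kappa\le\kappa_0$ for $\lambda\ge2/\kappa_0$.

We now estimate the error. For $z\in\R^X$,
\[
J_0(f_2+z)=|d+g_1-\langle z,e\rangle|+|d-\langle z,e'\rangle|+J_Z(z_Z),
\]
where $J_Z(\zeta)=\|g_Z-\zeta\|_1+\sum_{\xi\in\Xi}|\langle\zeta,\xi\rangle|$. The function
\[
V(g,w)=\min\{J_Z(\zeta):\zeta\in\R^Z,\ \langle\zeta,v\rangle=w\}
\]
is a seminorm with $V(g,0)\le\sqrt d\|g\|_2$. By Lemma \ref{lem:semi}, with probability at least $1-d^{-3}$, all $z\in\R^X$ satisfy
\[
J_0(f_2+z)\ge2d+g_1-2\|z\|_2+V(g,0)-12\sqrt{d\log d}.
\]
Let $\zeta_0\perp v$ attain $V(g,0)$, and put $\tau=\sqrt\ell/(3\sin\theta)$, so that $\kappa_0d/21\le\tau\le d/2$. The vector $x=f_2+\tau e+\zeta_0$ has $|\langle x,p\rangle|=\sqrt\ell/3$. With probability at least $1-d^{-3}$ we have $|g_1|\le d/2$, and then
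\[
J_0(x)=2d+g_1-\tau(1+\cos\theta)+V(g,0).
\]
Lemma \ref{lem:free} therefore gives
\[
2\|x^\star-f_2\|_2\ge\kappa_0d/21-25\sqrt{d\log d}\ge c\kappa_0d .
\]
The exceptional events have total probability at most $4d^{-3}\le d^{-2}$.\qed

\subsection{Proof of Theorem \ref{th:lower} (ii)}
Let $D=\lceil4/\mu_0^2\rceil$. Let $X$ be the disjoint union of $\{1\}$, two sets $\Lambda_1$ and $Z$ of size $s$, and sets $X_k$, $k\in\Lambda_1$, of size $D-1$. Then $|X|\le5s/\mu_0^2\le d/2$, so $\ell\ge d/2$. We choose $\sin\theta=8/\sqrt s$ and put
\[
\varphi=\frac{\one_{\Lambda_1}}{\sqrt s},\qquad p=\frac{\varphi+v'}{\sqrt2},\qquad p'=\frac{\varphi-v'}{\sqrt2},\qquad\omega_k=e_k+\frac{p'-\varphi}{\sqrt s}\quad(k\in\Lambda_1).
\]
The vectors $\omega_k$ form an orthonormal basis of $(\R^{\Lambda_1}\cap\varphi^\perp)\oplus\R p'$. For each $k$, choose an orthonormal basis $\Psi_k$ of $\R\omega_k\oplus\R^{X_k}$ whose $D$ elements all have inner product $D^{-1/2}$ with $\omega_k$. With
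\[
\Psi=\{e'\}\cup\Xi\cup\bigcup_{k\in\Lambda_1}\Psi_k,
\]
the system $\{p\}\cup\Psi$ is an orthonormal basis of $\R^X$. Define $\Phi_2$ by \eqref{eq:basis}, and let $f_1=d\one_{\Lambda_1}$, $f_2=0$ and $\Lambda_2=\emptyset$.

We first estimate $\mu$. The atoms $e'$, $h$ and those of $\Xi$ vanish on $\Lambda_1$. For $\psi\in\Psi_k$,
\[
\|\one_{\Lambda_1}\psi\|_1=D^{-1/2}\|\one_{\Lambda_1}\omega_k\|_1\le2D^{-1/2}\le\mu_0 .
\]
The remaining atoms have $l_1$ norm $\sqrt{s/(2\ell)}\le\mu_0$ on $\Lambda_1$. Finally, $\|\one_\Lambda Br\|_1\le\|r\|_1$. Hence $\mu\le\mu_0$ for $\lambda\ge1/\mu_0$.

Next, we exhibit a cheap decomposition which shrinks the signal and creates a large spurious pair of atoms. Let $\tau=\sqrt d/6$ and
\[
x=\tau(\sqrt2\,p-e'\cot\theta)=\tau(\varphi-e/\sin\theta).
\]
Then $\langle x,p\rangle=\sqrt2\tau\le\sqrt\ell/3$, and
\begin{equation}\label{eq:primal}
J_0(x)\le\|g_X\|_1+ds-\tau\sqrt s+\frac{\tau}{\sin\theta}+\tau\cot\theta\le\|g_X\|_1+ds-\frac{\sqrt{ds}}8 .
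\end{equation}

To see that this gain is impossible without a large coefficient at $e$, consider
\[
u=\sqrt{2s}\,p'=\one_{\Lambda_1}-\cos\theta\,\one_Z+8e .
\]
This vector is orthogonal to $p$, $e'$ and $\Xi$, and $\langle u,\psi\rangle=\sqrt{2/D}\le1$ for $\psi\in\Psi_k$. Also $\|u-8e\|_\infty\le1$. Hence every $x'\in\R^X$ satisfies
\begin{equation}\label{eq:dual}
J_0(x')\ge\langle u-8e,y_X-x'\rangle+\langle u,x'\rangle\ge ds-\|g_X\|_1+8\langle x',e\rangle .
\end{equation}
Since $|X|\ge6\log d$, concentration gives $\|g_X\|_1\le2|X|\le10s/\mu_0^2$ with probability at least $1-d^{-3}$. By Lemma \ref{lem:free}, \eqref{eq:primal} and \eqref{eq:dual},
\[
8|\langle x^\star,e\rangle|\ge\frac{\sqrt{ds}}8-\frac{20s}{\mu_0^2}-13\sqrt{d\log d}\ge\frac{\sqrt{ds}}{10},
\]
where the last step uses $C\log d\le s\le c\mu_0^4d$. As $f_2=0$, this proves the claim.\qed

\begin{Rem}\label{rem:worst}
The upper bounds do not extend to arbitrary noise. Take the bases of part (i) with $\kappa_0=1/4$, and let $\lambda=\infty$. By the noiseless guarantee \cite[Proposition 3.3]{Do}, the only solution for the data $e-e'$ is $(e,-e')$. Now regard these data as noise $\eta=e-e'$, with $\ff=0$ and $\Lambda=\emptyset$. Then $\delta=\kappa=\mu=0$, but
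\[
\err=2\ge\sqrt d\,\|\eta\|_2/16 .
\]
So \eqref{eq:Do} fails for general noise, even if a term $o(\sqrt d)\|\eta\|_2$ is added.
\end{Rem}

\section{A limit to the denoising of points, lines and texture}\label{sec:image}

\subsection{Model of components and sparse representations}
We now work in $L^2(\R^2)$, in the multiscale setting of \cite[Section 5]{Do}, and write $R=2^{2j}$. Let $W$ be the corona window of that paper, taken to be smooth and even. It is real and supported in $[-\frac12,\frac12]^2\setminus(-\frac1{16},\frac1{16})^2$. The filters and wavelets are
\[
\hat F_j(\xi)=W(\xi/R),\qquad\phi_{j,k}(x)=RF_0(Rx+k),\quad k\in\mathbb Z^2 .
\]
Together with low-pass elements, the wavelets form a Parseval frame $\mathbf\Phi$. The Gabor frame $\mathbf G$ consists of the functions with Fourier transforms $\hat\vartheta(\xi-k)e^{\pi i\xi\cdot l}$, $k,l\in\mathbb Z^2$, where $\hat\vartheta\in C_c^\infty(\R^2)$. We need no property of the shearlet frame $\mathbf\Psi$.

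The image at scale $j$ is $f_{(j)}=\mathcal P_j+\mathcal C_j+\mathcal T_j$. Here $\mathcal P_j=F_j*\sum_i|\cdot-a_i|^{-3/2}$ for a fixed finite nonempty set of points $a_i$. The line $\mathcal C_j$ and the texture $\mathcal T_j$ may be any functions in $L^2(\R^2)$. The operator $P_K$ removes the strip $\{|x_1|\le h_j\}$, where $0\le h_j\le1/2$.

Let $\mathcal X$ be real white noise filtered by $F_j$ and normalized to unit variance. This is the stationary Gaussian field with spectral density $W(\xi/R)^2/(R^2\|W\|_2^2)$. The noise is
\[
\eta_j=\beta_j\one_{[-1,1]^2}\mathcal X,\qquad\beta_j>0,\qquad\text{so that}\quad\EE\|\eta_j\|_2^2=4\beta_j^2 .
\]
We consider minimizers $(\mathcal P_j^\star,\mathcal C_j^\star,\mathcal T_j^\star)$, with finite value, of
\begin{equation}\label{eq:cont}
\|\mathbf\Phi^*f_1\|_1+\|\mathbf\Psi^*f_2\|_1+\|\mathbf G^*f_3\|_1+\lambda\|P_K(f_1+f_2+f_3-f_{(j)}-\eta_j)\|_{L^1}.
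\end{equation}
In this section, constants depend only on $W$, $\vartheta$ and the points $a_i$.

\subsection{Main result}

\begin{Th}\label{th:image}
For all sufficiently large $j$, with probability at least $1-\exp(-c2^{4j})$, the following holds. For every $\lambda\in(0,\infty)$, every minimizer of \eqref{eq:cont} satisfies
\[
\|\mathcal P_j^\star-\mathcal P_j\|_2+\|\mathcal C_j^\star-\mathcal C_j\|_2+\|\mathcal T_j^\star-\mathcal T_j\|_2\ge c\min\{\|\mathcal P_j\|_2,\beta_j\}.
\]
\end{Th}

If the three components have comparable norms, as assumed in \cite{Do}, the relative error can thus tend to zero only if $\beta_j=o(\|\mathcal P_j\|_2)$. This remains true if $\lambda$ is chosen with knowledge of the signal and the noise. We treat small and large $\lambda$ separately.

\subsection{Estimate for small penalty parameters}

\begin{lemma}\label{lem:small}
There is $c_0>0$ such that, for large $j$ and $\lambda\le c_0R$, every minimizer of \eqref{eq:cont} satisfies $\|\mathcal P_j^\star-\mathcal P_j\|_2\ge c\|\mathcal P_j\|_2$.
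\end{lemma}

\begin{proof}
We have $\mathcal P_j=R^{3/2}\sum_ip(R(\cdot-a_i))$, where $p=F_0*|\cdot|^{-3/2}$ is a nonzero Schwartz function. Hence $\|\mathcal P_j\|_2\ge cR^{1/2}$ for large $j$, and $\|\mathcal P_j\|_{L^1}\le CR^{-1/2}$. The only nonzero wavelet coefficients have $|j'-j|\le1$, and they satisfy
\[
|\langle\mathcal P_j,\phi_{j',k}\rangle|\le CR^{1/2}\sum_i(1+|k+2^{2j'}a_i|)^{-3}.
\]
So there is an index set $S$ with $|S|\le C$ and $\|\one_{S^c}\mathbf\Phi^*\mathcal P_j\|_1\le\frac14\|\mathcal P_j\|_2$. Since $\|\mathbf\Phi^*\mathcal P_j\|_1\ge\|\mathcal P_j\|_2$, we also have $\|\one_S\mathbf\Phi^*\mathcal P_j\|_1\ge\frac34\|\mathcal P_j\|_2$.

Put $z=\mathcal P_j^\star-\mathcal P_j$. Replacing $\mathcal P_j^\star$ by $z$ does not decrease \eqref{eq:cont}. Therefore
\[
\lambda\|\mathcal P_j\|_{L^1}\ge\|\mathbf\Phi^*(\mathcal P_j+z)\|_1-\|\mathbf\Phi^*z\|_1\ge\tfrac12\|\mathcal P_j\|_2-2\sqrt{|S|}\,\|z\|_2 .
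\]
For small $c_0$, the left-hand side is at most $\frac14\|\mathcal P_j\|_2$, and the claim follows.
\end{proof}

\subsection{Estimate for large penalty parameters}
The square $\Omega=(\frac12,1)^2$ lies in the known region. We measure the gain from moving part of the noise into the texture by
\[
\mathcal Y=\sup_u\Big(\|\mathcal X\|_{L^1(\Omega)}-\|\mathcal X-u\|_{L^1(\Omega)}-\frac{\|\mathbf G^*u\|_1}{c_0R}\Big),
\]
where $u$ ranges over the real functions in $C_c^\infty(\Omega)$.

\begin{lemma}\label{lem:large}
For large $j$, we have $\mathcal Y\ge c$ with probability at least $1-\exp(-cR^2)$.
\end{lemma}

\begin{proof}
As a function of $\mathcal X\in L^2(\Omega)$, the quantity $\mathcal Y$ is $1$-Lipschitz. The covariance operator of $\mathcal X$ has norm at most $CR^{-2}$. By concentration, it suffices to prove $\EE\mathcal Y\ge c$.

Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, and a closed disc $Q$ such that $|W|\ge c$ on a neighborhood of $Q$. Let $\mathcal N=\mathbb Z^2\cap RQ$, so that $cR^2\le|\mathcal N|\le CR^2$. For $k\in\mathcal N$, put $u_k(x)=\chi(x)\cos(2\pi k\cdot x)$. Integer modulations permute $\mathbf G$ up to phases, so
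\[
\|\mathbf G^*u_k\|_1\le\|\mathbf G^*\chi\|_1<\infty .
\]
Let $s_k$ be the standard deviation of $\langle\mathcal X,u_k\rangle$. We have $|k|\ge cR$ on $\mathcal N$, and $\hat u_k(k+\cdot)\to\hat\chi/2$ locally uniformly as $|k|\to\infty$. Hence, for large $j$,
\[
s_k^2=\frac1{R^2\|W\|_2^2}\int|\hat u_k(\xi)|^2W(\xi/R)^2\,d\xi\ge cR^{-2}.
\]
Put $\gamma_k=\langle\mathcal X,u_k\rangle/s_k$ and $r_k(x)=\EE[\mathcal X(x)\gamma_k]$. Then
\[
|r_k(x)|\le\frac{C\|\hat u_k\|_{L^1}}{R^2s_k}\le\frac CR,\qquad\int r_ku_k=s_k .
\]

For $T>0$, let $\pi_T=\mathbb P(\gamma\ge T)$, where $\gamma$ is standard normal. Expanding the two bounded functions $\sgn$ and $\one_{[T,\infty)}$ in Hermite polynomials gives
\[
\EE\big[\sgn\mathcal X(x)\,\one_{\{\gamma_k\ge T\}}\big]=\sqrt{2/\pi}\;\EE[\gamma\one_{\{\gamma\ge T\}}]\;r_k(x)+O(r_k(x)^2).
\]
We select the frequencies at which the noise is unusually large, and set
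\[
u=R^{-1}\sum_{k\in\mathcal N}\one_{\{\gamma_k\ge T\}}u_k .
\]
By the orthogonality of the exponentials on $[0,1]^2$, we have $\|u\|_2\le R^{-1}|\mathcal N|^{1/2}\le C$. Since $\EE[\gamma\one_{\{\gamma\ge T\}}]\ge T\pi_T$, the estimates above give
\[
\EE\Big[\int_\Omega u\sgn\mathcal X-\frac{\|\mathbf G^*u\|_1}{c_0R}\Big]\ge cT\pi_T-\frac CR-\frac{C\pi_T}{c_0}.
\]
We fix $T$ so large that the right-hand side is at least a constant $c_1>0$ for all large $j$.

For real $a,b$ and $\tau>0$,
\[
|a|-|a-b|\ge b\sgn a-2|b|\one_{\{|a|\le\tau\}}-2b^2/\tau .
\]
Indeed, the left-hand side equals $b\sgn a$ if $|b|\le|a|$, and it is always at least $b\sgn a-2|b|$. We apply this with $a=\mathcal X(x)$ and $b=tu(x)$, where $t>0$. By $\mathbb P(|\mathcal X(x)|\le\tau)\le\tau$ and the Cauchy--Schwarz inequality,
\[
\EE\mathcal Y\ge c_1t-Ct\sqrt\tau-Ct^2/\tau .
\]
Choosing first $\tau$ and then $t$ small makes this a positive constant.
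\end{proof}

\subsection{Proof of Theorem \ref{th:image}}
For $\lambda\le c_0R$ we use Lemma \ref{lem:small}. Let $\lambda>c_0R$, and put $z=\mathcal P_j^\star+\mathcal C_j^\star+\mathcal T_j^\star-f_{(j)}$. For real $u\in C_c^\infty(\Omega)$, replacing $\mathcal T_j^\star$ by $\mathcal T_j^\star+\beta_ju$ does not decrease \eqref{eq:cont}. Hence
\[
\|\beta_j\mathcal X-z\|_{L^1(\Omega)}\le\|\beta_j(\mathcal X-u)-z\|_{L^1(\Omega)}+\frac{\beta_j\|\mathbf G^*u\|_1}{c_0R}.
\]
The triangle inequality and the supremum over $u$ give $\beta_j\mathcal Y\le2\|z\|_{L^1(\Omega)}\le\|z\|_2$. The last norm is at most the sum of the three errors, and Lemma \ref{lem:large} completes the proof.\qed

\section{Summary and conclusion}\label{sec:end}

For a bounded number of Parseval frames of bounded redundancy in $\R^d$, white noise contributes $O(\sigma\kappa d+\sigma\sqrt d\log d)$ to the error of \eqref{eq:alg} if $\kappa\le1/4$, and $O(\sigma\sqrt{d(s+1)}\log d)$ if $\mu\le1/4$. In the ranges of Theorem \ref{th:lower}, the orders $\sigma\kappa d$ and $\sigma\sqrt{ds}$ already occur for two orthonormal bases and no missing data. Cluster coherence is therefore more than a convenient bound for the joint concentration, since it gives a stability that the latter cannot give. In the image model, an $L_1$ data term either makes an error proportional to the point component or reduces the noise by at most a constant factor.

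Two questions remain open. We do not know whether the logarithm in Theorem \ref{th:mu} is necessary. Also, our upper bounds are for finite frames, so they do not decide whether the lower bound of Theorem \ref{th:image} is attained by the infinite wavelet, shearlet and Gabor systems.

\end{document}
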